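# Critical Exponents for Optimal Cyber Risk Control in Networked Stochastic SIS Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We couple infinitely many copies of the controlled stochastic Susceptible-Infected-Susceptible (SIS) model of Na, Jin, Xu and Yang along a homogeneous network with uncontrolled links. Reactive mitigation has a limited capacity, and we minimize the long-run cost per site over all adapted, translation-invariant policies. Our main results give the exact exponents of the optimal cost when the capacity falls short of a critical value by a small $\varepsilon$ and external attacks arrive at a small rate $\alpha$. If the associated directed polymer is in weak disorder, and one value of the volatility is excluded, the cost is $(\varepsilon^{q/(q-1)}+\alpha^{q/(2q-1)})^{1+o(1)}$. Here $q\in(1,2]$ is a moment exponent of the polymer, and an explicit decentralized rule attains this order. On a directed supply chain whose volatility $\sigma$ and internal contagion rate $\beta$ satisfy $\sigma^2\le2\beta/3$, the cost is $\varepsilon^{5/2}+|\log\alpha|^{-5}$, up to factors polylogarithmic in this quantity.

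## 1 Introduction

A firm exposed to contagious cyber attacks can pay to prevent infections, and it can pay to remove them. Removal is limited by the staff and tools available. It is therefore natural to ask how much removal capacity is enough, and what the best defence costs when there is too little.

Network epidemic models are now standard in cyber insurance; see Fahrenwaldt et al. (2018). On the control side, Mai et al. (2021) optimize static security investments, and Drakopoulos et al. (2017) study the budget needed to cure a contact process. Transmission rates do not fluctuate in these works. Gray et al. (2011) introduced the SIS diffusion with a noisy transmission rate, and Tran and Yin (2021) studied its optimal control.

Na et al. (2025) equipped this diffusion with external attacks, a proactive control and a reactive control. Their experiments led them to conjecture a critical level of mitigation below which losses become very large. They also found that prevention partly replaces mitigation and that volatility has little effect, and they proposed networks as a next step. Their conjecture is informal and concerns one system with discounting. We study a precise version on networks, with the long-run average cost.

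Without control, the link between extinction under multiplicative noise and directed polymers is known in physics (Grinstein et al., 1996), as are noise-dependent exponents in mean-field models (Ottino-Löffler and Kardar, 2020). A power $5/2$ appears in the current large deviations of the exclusion process (Derrida and Lebowitz, 1998). To our knowledge, the exponent of the *optimal cost* has not been determined for a spatial epidemic with such noise. The difficulty is that a controller who sees the whole network can concentrate protection on the rare places from which future infections descend.

The contributions of this paper are the following. They concern the networks and invariant policies defined in Section 2.

- We identify a capacity $\rho_c$ below which every policy has a cost bounded away from zero, however rare the attacks. Above $\rho_c$ the cost vanishes with $\alpha$, provided that weak disorder holds or $\sigma^2\le 2\beta/3$ (Theorem 3.1).
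- In weak disorder, with one volatility excluded, we determine the exponents of the optimal cost (Theorem 3.2). Cancelling a shortfall $\varepsilon$ by constant protection costs order $\varepsilon^2$. This order is optimal at low volatility. On $\mathbb Z^d$ with $d\ge3$, there is a further interval of volatilities on which the optimal exponent exceeds $2$ and increases strictly with $\sigma$.
- On the directed chain with $0<\sigma^2\le2\beta/3$, the exponent is $5/2$. At the critical capacity, the cost decays only like $|\log\alpha|^{-5+o(1)}$ (Theorem 4.1).

Section 2 formulates the problem. Section 3 treats the critical capacity and weak disorder, Section 4 treats the chain, and Section 5 concludes. The polymer estimates are proved in the appendices.

## 2 Networked stochastic SIS model and mathematical formulation

Sites (firms) are the elements of a countable group $\Gamma$ with identity $o$. Let $\pi$ be a probability on $\Gamma\setminus\{o\}$, and put $\pi_{ij}=\pi(i^{-1}j)$ and $(\Pi x)_i=\sum_j\pi_{ij}x_j$. We assume that $\Gamma$ is abelian or $\pi$ is symmetric. This covers lattices and regular trees.

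Fix $\beta,\gamma,\kappa,\sigma>0$ and let $\alpha\in[0,1]$. The infected fraction at site $i$ follows

$$dX_i=\big[(\alpha\eta_i+\beta\eta_i^2X_i+\kappa(\Pi X)_i)(1-X_i)-(\gamma+\rho_i)X_i\big]dt+\sigma X_i(1-X_i)\,dW_i,\tag{2.1}$$

where $X_i(0)=x\in(0,1)$ and the $W_i$ are independent Brownian motions. Without the term in $\kappa$, this is the model of Na et al. (2025). That term represents infection through trusted partners, whose traffic is not filtered.

A *policy* is a progressively measurable family $(\eta_i,\rho_i)\in[0,1]\times[0,\bar\rho]$ such that the law of $(W_i,\eta_i,\rho_i)_i$ is invariant under left translations. It may use the entire past of the network and independent randomization. We call $\bar\rho$ the *capacity* and put $r=\gamma+\bar\rho$.

Picard iteration, with arguments clipped to $[0,1]$, gives a unique solution of (2.1) and preserves invariance. Both $X_i$ and $1-X_i$ solve scalar linear equations with bounded coefficients and nonnegative sources, so $X_i\in(0,1)$. We omit the site index when it is $o$.

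We use the running cost of Na et al. (2025) without its constant term,

$$f(x,\eta,\rho)=a_Ix+\big(a_m^S(1-x)+a_m^Ix\big)(1-\eta)^2+a_rx\rho^2,$$

with positive coefficients. Define

$$J=\limsup_{t\to\infty}\frac1t\int_0^t\mathbb Ef(X,\eta,\rho)\,du,\qquad V=\inf J,\qquad V^\circ=\inf_{\eta\equiv1}J .$$

For a given policy, fix a sequence of times attaining the upper limit, and a free ultrafilter on it. Let $\langle\xi\rangle$ be the limit of $t^{-1}\int_0^t\mathbb E\xi(u)\,du$ along the ultrafilter. With $k_i=1-\eta_i^2$ and $m=\langle X\rangle$,

$$c\,(m+\langle k^2\rangle)\le J\le C\,(m+\langle k^2\rangle).\tag{2.2}$$

Unless stated otherwise, positive constants $c,C$ are uniform in the policy, in $\alpha$, and in $\bar\rho$ over bounded sets.

The odds $Y_i=X_i/(1-X_i)$ have linear noise:

$$dY_i=\big[(\alpha\eta_i+\kappa(\Pi X)_i)(1+Y_i)+\beta\eta_i^2Y_i-(\gamma+\rho_i)Y_i(1+Y_i)+\sigma^2X_iY_i\big]dt+\sigma Y_i\,dW_i.\tag{2.3}$$

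**Lemma 2.1.**

(i) Every positive moment of $Y(t)$ is bounded in $t$, and $\mathbb E|\log Y(t)|$ is locally bounded. For $b\ge2$, $\langle Y^b\rangle\le C_b(\langle X^2\rangle+\alpha^2)$.

(ii) $\langle\alpha\eta/X\rangle\le C$. If $J\le c$, then $\alpha+\langle Y\rangle\le Cm$.

(iii) If $\rho\equiv\bar\rho$, then $\beta\langle X^2+kX(1-X)\rangle\le\alpha+(\beta+\kappa-r)m$.

**Proof.** For integer $n\ge2$, Young's inequality bounds the drift of $Y^n$ by

$$CY^n+C(\alpha+\kappa\Pi X)^n-n\gamma Y^{n+1}\le C\big(X^2+\alpha^2+\Pi(X^2)\big)-\gamma Y^{n+1}.$$

Localization gives the moment bounds. Averaging gives $\langle Y^{n+1}\rangle\le C(\langle X^2\rangle+\alpha^2)$, and $Y^b\le4X^2+Y^{n+1}$ for $2\le b\le n+1$.

The drift of $\log Y$ is at least $\alpha\eta/X-C-rY$, while $\mathbb E\log Y\le C$. This completes (i) and gives the first claim of (ii). Cauchy–Schwarz then gives $\alpha\langle\sqrt\eta\rangle^2\le Cm$. The second claim follows from $\sqrt\eta\ge1-k$ and $Y\le X+Y^2$. Averaging (2.1) gives (iii). ∎

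We next introduce the polymer. Let $S$ be a walk with jump rates $\kappa\pi_{ij}$ that runs backward in time from $S_t=i$, and let $E_i$ be its expectation. Put

$$\mathcal H=\sigma\int_s^tdW_{S_u}(u)-\frac{\sigma^2}2(t-s),\qquad Z_{s,t}(i,j)=E_i[e^{\mathcal H};S_s=j],$$

$$M_{s,t}(i)=\sum_jZ_{s,t}(i,j),\qquad M_t=\sum_iZ_{0,t}(i,o).$$

Thus $Z$ is the propagator of $dU_i=\kappa(\Pi U-U)_i\,dt+\sigma U_i\,dW_i$. The process $M_t$ is a continuous mean-one martingale, with all positive and negative moments at finite times. By time reversal and our assumption on $\pi$, the process $(M_{t-u,t}(i))_{u\le t}$ has the law of $(M_u)_{u\le t}$.

By Jensen's inequality, $\mathbb E\log M_t$ is superadditive and

$$\lambda:=\lim_{t\to\infty}t^{-1}\mathbb E\log M_t=\sup_tt^{-1}\mathbb E\log M_t\in[-\sigma^2/2,0].$$

Define the *critical capacity* and the *shortfall* by

$$\rho_c=\beta+\kappa+\lambda-\gamma,\qquad\varepsilon=\rho_c-\bar\rho.$$

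We assume throughout that $\rho_c>0$.

**Lemma 2.2.** Put $w_i=\alpha\eta_i/X_i-\beta k_i-rY_i$. For every policy,

$$Y_i(t)\ge E_i\Big[\exp\Big(\mathcal H+(\varepsilon-\lambda)(t-s)+\int_s^tw_{S_u}(u)\,du-\sum_{(u,l)}Y_l(u)\Big)Y_{S_s}(s)\Big],\tag{2.4}$$

where the sum is over the jump times $u$ of $S$ and the sites $l$ it enters. If $\rho\equiv\bar\rho$ and $r\ge\sigma^2+\kappa/4$, then

$$Y_i(t)\le e^{(\varepsilon-\lambda+\alpha)(t-s)}\sum_jZ^k_{s,t}(i,j)Y_j(s)+\alpha\int_s^te^{(\varepsilon-\lambda+\alpha)(t-u)}M_{u,t}(i)\,du,\tag{2.5}$$

where $Z^k\le Z$ is computed with $W-(\beta/\sigma)\int k$ in place of $W$.

**Proof.** The drift in (2.3) is at least $\kappa\sum_l\pi_{il}e^{-Y_l}Y_l+(\varepsilon-\lambda-\kappa+w_i)Y_i$. Scalar variation of constants, iterated over the jumps, gives (2.4).

For (2.5), note that $X_j(1+Y_i)-Y_j=X_j(Y_i-Y_j)\le Y_i^2/4$. Hence the drift is at most $\alpha+\kappa(\Pi Y-Y)_i+(\varepsilon-\lambda+\alpha-\beta k_i)Y_i$. Iterate again. By Lemma 2.1(i), the remainder after $n$ steps has mean at most $C_{t-s}^n/n!$. ∎

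If $\sigma^2\le2\beta/3$ and $\varepsilon\le3\kappa/4$, the condition on $r$ holds, because $r=\beta+\kappa+\lambda-\varepsilon$. We shall also use the following consequence of the conditional Jensen inequality:

$$\mathbb E\Big(\int_n^{n+1}M_u\,du\Big)^s\le\mathbb EM_n^s,\qquad0<s\le1.\tag{2.6}$$

## 3 The critical capacity and the weak disorder phase

### 3.1 A lower bound for all policies

**Proposition 3.1.** Let $1<p\le2$, $p_1>p$, $p'=p/(p-1)$ and $K<\infty$. There are $c,C$, independent of $T$, such that if $\mathbb EM_T^{p_1}\le K$ and $\langle k^2\rangle\le c$, then

$$\varepsilon-\lambda+\frac{\mathbb E\log M_T}T+c\,\frac\alpha m\le C\big(\langle k^2\rangle+\langle X^2\rangle+\alpha^2\big)^{1/p'}.\tag{3.1}$$

Here $\alpha/m=0$ when $\alpha=0$.

**Proof.** Apply Jensen's inequality to (2.4) on $[0,T]$, under the path measure with density $e^{\mathcal H}/M_{0,T}(i)$. Under this measure:

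- the path is at $j$ at time $u$ with probability $Z_{u,T}(i,j)M_{0,u}(j)/M_{0,T}(i)$;
- it jumps from $j$ to $l$ with intensity $Z_{u,T}(i,j)\kappa\pi_{jl}M_{0,u}(l)/M_{0,T}(i)$.

The measure is independent of the state at the start of the block. Define

$$H_l(u)=M_{0,u}(l)\sum_i\frac{Z_{u,T}(i,o)}{M_{0,T}(i)}.$$

Invariance gives the mass transport identity $\mathbb E\sum_jF(o,j)=\mathbb E\sum_iF(i,o)$ for nonnegative invariant arrays $F$. Taking expectations therefore yields

$$\mathbb E\log\frac{Y(T)}{Y(0)}\ge(\varepsilon-\lambda)T+\mathbb E\log M_T+\int_0^T\mathbb E\Big[H_ow-\kappa\sum_l\pi_{ol}H_lY_l\Big]du.$$

Lemma A.2 shows that $\mathbb EH_o=1$ and $\|H_l\|_p\le C$. Apply Hölder's inequality and sum over consecutive blocks, defining $H$ in each block from its own noise. Since $\mathbb E\log Y\le C$, we obtain

$$\varepsilon-\lambda+T^{-1}\mathbb E\log M_T+\langle\alpha H_o\eta/X\rangle\le C\langle k^{p'}+Y^{p'}\rangle^{1/p'}.$$

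As $p'\ge2$, Lemma 2.1(i) bounds the right side as required.

The two moment bounds on $H_o$ imply $\mathbb E\sqrt{H_o}\ge c_1>0$. By Cauchy–Schwarz and $\sqrt\eta\ge1-k$,

$$\langle\alpha H_o\eta/X\rangle\,m\ge\alpha\langle\sqrt{H_o\eta}\rangle^2\ge\alpha\big(c_1-\langle k^2\rangle^{1/2}\big)_+^2.$$

This proves (3.1). ∎

**Theorem 3.1.**

(i) If $\bar\rho<\rho_c$, then $\inf_{\alpha\in[0,1]}V>0$.

(ii) Let $\bar\rho>\rho_c$, and suppose that $\lambda=0$ or $\sigma^2\le2\beta/3$. Then $V\le V^\circ\le C\alpha^s$ for small $\alpha$, with $C,s>0$ depending on $\bar\rho$.

**Proof.** (i) Choose $T$ with $T^{-1}\mathbb E\log M_T\ge\lambda-\varepsilon/2$, and take $p=2$ and $p_1=3$. If $J$ is small, (3.1) and Lemma 2.1(ii) give $\varepsilon/2\le C_TJ^{1/2}$.

(ii) Take $\eta\equiv1$ and $\rho\equiv\bar\rho$. If $\lambda=0$, Lemma 2.1(iii) gives $m\le\alpha/|\varepsilon|$.

Otherwise, note that $\log M_t$ is $\sigma\sqrt t$-Lipschitz in Cameron–Martin directions. Gaussian concentration gives $\mathbb E(e^{-\lambda t}M_t)^s\le e^{s^2\sigma^2t/2}$. Take $s\le1$ with $s\sigma^2\le|\varepsilon|/2$, and let $\alpha\le|\varepsilon|/2$. Then (2.5), (2.6) and subadditivity of $y^s$ give $\limsup_t\mathbb EY(t)^s\le C\alpha^s$. Finally, $X\le Y^s$. ∎

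### 3.2 The exponents

*Weak disorder* means that $\mathbb P(\lim_tM_t>0)>0$. With $P_t=e^{t\kappa(\Pi-I)}$, define

$$q=\sup\{p\in[1,2]:\sup_t\mathbb EM_t^p<\infty\},\qquad\sigma_2^{-2}=\int_0^\infty\sum_iP_t(i,o)^2\,dt,\qquad a_p(t)=\sum_i\mathbb EZ_{0,t}(i,o)^p.$$

**Proposition 3.2.**

(i) In weak disorder, $q>1$ and $\lambda=0$.

(ii) If $\sigma<\sigma_2$, then $M$ is bounded in $L^{p_1}$ for some $p_1>2$. In particular, weak disorder holds and $q=2$.

(iii) If $\sigma>\sigma_2$, then $q<2$, and $a_p$ is unbounded for every $p\in(q,2)$. Moreover, $\sigma^2(q-1)$ is nonincreasing on $(\sigma_2,\infty)$.

**Proof.** See Appendix B. ∎

**Theorem 3.2.** Assume weak disorder and $\sigma\ne\sigma_2$. As $\varepsilon,\alpha\ge0$ tend to zero, with $\varepsilon+\alpha>0$,

$$V=\big(\varepsilon^{\frac q{q-1}}+\alpha^{\frac q{2q-1}}\big)^{1+o(1)},\qquad V^\circ=\big(\varepsilon^{\frac1{q-1}}+\alpha^{\frac1q}\big)^{1+o(1)}.$$

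For $\sigma<\sigma_2$, both relations hold up to constant factors, without the $o(1)$. The stated order of $V$ is attained by

$$\rho_i=\bar\rho,\qquad\eta_i=\sqrt{(1-X_i/\delta)_+},\tag{3.2}$$

with $\delta=\varepsilon+\alpha^{(q-1)/(2q-1)}$.

**Proof.** *Step 1: lower bounds.* Take $1<p<q$, or $p=2$ if $\sigma<\sigma_2$. Then we may let $T\to\infty$ in (3.1). For small $J$, this gives $\varepsilon+c\alpha/J\le CJ^{1/p'}$. Hence

$$J\ge c\big(\varepsilon^{p/(p-1)}+\alpha^{p/(2p-1)}\big).$$

Now let $\eta\equiv1$. Replacing $\rho$ by $\bar\rho$ decreases $X$, by the comparison theorem for cooperative systems. So it suffices to bound $m$ when $\rho\equiv\bar\rho$. With $z=\varepsilon+\alpha/m$, (3.1) and Lemma 2.1(iii) give $z\le C(zm)^{1/p'}$. Thus $m^{p-1}\ge cz$, and $m\ge c(\varepsilon^{1/(p-1)}+\alpha^{1/p})$.

*Step 2: the policies.* Take $p\in(q,2)$, or $p=2$ if $\sigma<\sigma_2$. Let $\delta\in(0,1]$, $\chi_i=\min(1,X_i/\delta)$ and $\rho\equiv\bar\rho$. We treat two policies together: $k=\chi$, which is (3.2), and $k=0$ with $\delta=1$. For both, $k\le\chi$ and $X\le\chi$, and Lemma 2.1 gives

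$$\langle\chi X\rangle+\langle Y^2\rangle\le C(\alpha+\varepsilon m),\qquad\langle k^2\rangle\le C(\alpha+\varepsilon m)/\delta.\tag{3.3}$$

*Step 3: moment growth.* Put $\varphi(y)=y\min(y,1)^{p-1}$ and $\varphi_2(y)=y\min(y,1)$. We claim that, for small $\varepsilon$,

$$\langle\varphi(Y/\delta)\rangle\le C(\alpha+\varepsilon m)/\delta.\tag{3.4}$$

Since $\delta\varphi_2(Y/\delta)\le4\chi X+Y^2$, this bound holds for $\varphi_2$. That settles the case $p=2$.

For $p<2$, fix $T$ with $a_p(T)>5$. By monotone convergence, $y^{-p}\sum_j\mathbb E\varphi(yZ_{0,T}(o,j))$ increases to $a_p(T)$ as $y\downarrow0$. Therefore

$$\sum_j\mathbb E\varphi\big(yZ_{0,T}(o,j)\big)\ge5\varphi(y)-C\varphi_2(y),\qquad y\ge0.\tag{3.5}$$

The drift of $Y_i$ is at least $\kappa(\Pi Y-Y)_i+\varepsilon Y_i-N_i$, where $N=\kappa\Pi(Y^2)+\beta kY+rY^2$. By (3.3), $\langle N\rangle\le C(\alpha+\varepsilon m)$.

Add to $Y$ the solution of the linear equation with source $N$, started from zero at time $t$. The sum is a nonnegative supersolution. So, for $\varepsilon T\le\log2$,

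$$\sum_jZ_{t,t+T}(o,j)Y_j(t)\le Y(t+T)+D(t),\qquad D\ge0,\quad\mathbb ED(t)\le2\int_t^{t+T}\mathbb EN\,du.$$

The function $\varphi$ is increasing and superadditive, and $\varphi(a+b)\le4\varphi(a)+2b$. Divide the last inequality by $\delta$, apply $\varphi$, and use (3.5) conditionally on $Y(t)$. After averaging,

$$5\langle\varphi(Y/\delta)\rangle-C\langle\varphi_2(Y/\delta)\rangle\le4\langle\varphi(Y/\delta)\rangle+C\langle N\rangle/\delta.$$

This proves (3.4).

*Step 4: upper bounds.* Let $\mu=m/\delta$. Since $\varphi(y)\ge(y-\mu/2)\min(\mu/2,1)^{p-1}$ and $Y\ge X$, (3.4) implies $\varphi(\mu/2)\le C(\alpha/\delta+\varepsilon\mu)$. If $\varepsilon+\alpha/\delta$ is small, this forces $\mu\le2$, and then

$$\mu\le C\big((\alpha/\delta)^{1/p}+\varepsilon^{1/(p-1)}\big).$$

Taking $\delta=1$ bounds $V^\circ$. For the $\delta$ in the theorem, $\varepsilon\le\delta$ and $\alpha/\delta\le\delta^{q/(q-1)}\le\delta^{p'}$. Hence $\mu\le C\delta^{1/(p-1)}$, and (3.3) gives $J\le C\delta^{p'}$. Letting $p\to q$ here and in Step 1 completes the proof. ∎

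**Remark 3.1.** On the nearest-neighbour lattice $\mathbb Z^d$ with $d\ge3$, we have $\sigma_2>0$, and weak disorder persists on an interval above $\sigma_2$ (Birkner and Sun, 2010, 2011). By Proposition 3.2, the exponent $q/(q-1)$ exceeds $2$ and increases strictly on that interval. When $\alpha=0$, comparing $V$ with $V^\circ$ shows that proactive control gains exactly one power of $\varepsilon$.

## 4 The supply chain

Let $\Gamma=\mathbb Z$ and $\pi_{i,i-1}=1$, so that each firm is exposed to its supplier. Let $\psi$ be the digamma function. Define $\theta_0$ by $\psi(\theta_0)=\log(\kappa/\sigma^2)$, and put $v=\sigma^2/\psi'(\theta_0)$.

**Theorem 4.1.** On the chain, $\rho_c=\beta-\gamma+\sigma^2(\theta_0-\frac12)$. Assume $\sigma^2\le2\beta/3$. For $\varepsilon,\alpha\ge0$, put $\nu=\varepsilon+|\log\alpha|^{-2}$, the second term being zero if $\alpha=0$. For all sufficiently small $\nu>0$,

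$$\nu^{5/2}|\log\nu|^{-C}\le V\le\nu^{5/2}|\log\nu|^{C}.$$

The idea is that protection shifts the noise, so its quadratic cost is a relative entropy. Over a time $T$, growth fluctuates by $T^{1/3}$ across a distance $T^{2/3}$. These fluctuations match the shortfall when $T\approx\nu^{-3/2}$. We show that about one unit of entropy per space-time volume $T^{5/3}$ is necessary and sufficient.

### 4.1 Preliminary estimates

Write $Z_t(n)=Z_{0,t}(n,0)$ and $\xi_t(n)=t^{-1/3}(\log Z_t(n)-\lambda t)$.

**Lemma 4.1.** We have $\lambda=\sigma^2\theta_0-\kappa-\sigma^2/2$. There is $h_0>0$ such that, for $t,n\ge0$ and $0<s\le h\le h_0$,

$$\mathbb E\big(e^{-\lambda t}Z_t(n)\big)^s\le C\exp\big(s(Cth^2-ch|n-vt|)\big).\tag{4.1}$$

For fixed $K,x>0$, the following hold as $t\to\infty$.

(i) The variables $\xi_t(n)$ with $|n-vt|\le Kt^{2/3}$ are tight.

(ii) $\mathbb P(\xi_t(n)\le-x)\ge c_x$ for $|n-vt|\le vt/2$, and $\mathbb P(\xi_t(\lfloor vt\rfloor)\ge x)\ge c_x$.

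For large $T$, set

$$L=T^{2/3}\log^2T,\qquad s=T^{-1/3}\log T.$$

Call a path on $[0,T]$ *confined* if $|S_u-S_0-vu|\le L$ for all $u$. Split $Z_{0,T}=Z^{\rm in}+Z^{\rm out}$ into its confined and unconfined parts.

**Lemma 4.2.** For large $T$, $\sum_n\mathbb E\big(e^{-\lambda T}Z^{\rm out}(n,0)\big)^s\le e^{-\log^4T}$.

**Lemma 4.3.** There are $a,c_0>0$ such that the following holds for large $T$. Let $I,I'$ be intervals of $\ell=\lceil(aT)^{2/3}\rceil$ integers whose left endpoints $x_0,y_0$ satisfy $|y_0-x_0-vT|\le2L$. Define

$$R_{I,I'}=1+e^{-\lambda T+T^{1/3}}\sum_{x\in I,\,y\in I'}Z^{\rm in}(y,x).$$

Then $\mathbb P(R_{I,I'}\le2)\ge c_0$.

**Lemma 4.4.** For each such pair there are $W$-adapted drifts $u_j(t)\in[0,s\sigma]$, vanishing unless $|j-x_0-vt|\le2L$, such that

$$\mathbb E\Big[R_{I,I'}\Big(W-\int u\Big)^s\Big]\le C,\qquad\mathbb E\sum_j\int_0^Tu_j^2\,dt\le C.$$

The proofs are in Appendices C and D.

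### 4.2 Proof of the lower bound in Theorem 4.1

Consider a policy with small $J$. Let $T$ be large, with $vT$ an integer. We work on a block $[t,t+T]$, and measure time from its start.

A confined path from $0$ to $vT$ can occupy site $j$ only during $A_j=\{u\in[0,T]:|j-vu|\le L\}$. For $0\le j\le vT$, put $B_j=W_j-(\beta/\sigma)\int k_j1_{A_j}$, and define

$$F=T^{-1/3}\big(\log Z^{\rm in}(vT,0)-\lambda T\big),\qquad\Lambda=\sum_{j=0}^{vT}\Big(r\int_{A_j}Y_j\,du+\sup_{A_j}Y_j\Big).$$

Restricting (2.4) to these paths gives

$$\log Y_{vT}(T)\ge\log Y_0(0)+\varepsilon T+T^{1/3}F(B)-\Lambda.\tag{4.2}$$

The drift of $Y_j$ is at most $\alpha+\kappa Y_{j-1}+CY_j$. By variation of constants and the maximal inequality for geometric Brownian motion,

$$\mathbb E\sup_{[u,u+1]}Y\le C\Big(\alpha+\mathbb EY(u)+\int_u^{u+1}\mathbb EY\Big).$$

Averaging over the start of the block and using Lemma 2.1(ii), we get $\langle\Lambda\rangle\le CTLJ$.

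By Girsanov's theorem, $B$ is a Brownian motion under a measure $\widetilde{\mathbb P}$ with relative entropy

$$\mathcal E:=\mathbb E\log\frac{d\mathbb P}{d\widetilde{\mathbb P}}=\frac{\beta^2}{2\sigma^2}\sum_j\int_{A_j}\mathbb Ek_j^2\,du,\qquad\langle\mathcal E\rangle\le CTLJ.$$

Lemma 4.2 and Markov's inequality show that $Z^{\rm out}(vT,0)\le e^{\lambda T-T^{1/3}\log T}$ with probability tending to one. By Lemma 4.1, $F(W)$ is therefore tight, and $\mathbb P(F(W)\ge3)\ge c_1>0$. Lemma A.1 gives $\mathbb Ee^{-F(W)}\le C$. The entropy inequality and Pinsker's inequality now yield

$$\mathbb EF(B)\ge-C-\mathcal E,\qquad\mathbb P(F(B)\ge3)\ge c_1-\sqrt{\mathcal E}.\tag{4.3}$$

*Case $\varepsilon\ge\nu/2$.* Take expectations in (4.2) and average over the start of the block. Since $\mathbb E\log Y\le C$,

$$\varepsilon T\le CT^{1/3}(1+TLJ).$$

Choose $T$ to be a sufficiently large constant multiple of $\nu^{-3/2}$. Then $TLJ\ge1$.

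*Case $|\log\alpha|^{-2}\ge\nu/2$.* Take the least admissible $T$ with $T^{1/3}\ge2|\log\alpha|$. If $F(B)\ge3$, $Y_0(0)\ge\alpha^2$ and $\Lambda\le T^{1/3}$, then (4.2) gives $Y_{vT}(T)\ge1$. Moreover,

$$1_{\{Y<\alpha^2\}}\le2k^2+2\alpha\cdot\alpha\eta/X.$$

Averaging the second bound in (4.3), and using Lemma 2.1(ii), gives

$$c_1\le C\big(J+\alpha+T^{2/3}LJ+\sqrt{TLJ}\big).$$

Since $\alpha$ is small, $TLJ\ge c$.

In both cases $T$ has order $\nu^{-3/2}$, so $J\ge c\,\nu^{5/2}/\log^2\nu$. ∎

### 4.3 Proof of the upper bound in Theorem 4.1

Define $T$ by $T^{1/3}=\nu^{-1/2}|\log\nu|^{-3}$, and take $\rho\equiv\bar\rho$. In each block $[nT,(n+1)T]$, partition $\mathbb Z$ into intervals of length $\ell$, using a fresh uniform offset. For each pair $(I,I')$ as in Lemma 4.3, construct the drift of Lemma 4.4 from the noise of that block. Set

$$k_j=\frac\sigma\beta\sum_{(I,I')}u_j^{I,I'},\qquad\eta_j=\sqrt{1-k_j}.$$

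At most $C(L/\ell)^2\le C\log^4T$ terms are nonzero at any site and time. Hence $k_j\le Cs\log^4T\le1$, and the offsets make the policy invariant. There are at most $CL/\ell^2$ pairs per unit length. Cauchy–Schwarz and Lemma 4.4 give

$$\langle k^2\rangle\le C\log^4T\cdot\frac L{\ell^2T}\le CT^{-5/3}\log^6T.\tag{4.4}$$

It remains to bound $m$. Path weights decrease when more drift is subtracted. Thus the confined part of $Z^k(y,x)$ is at most $e^{\lambda T-T^{1/3}}R_{I,I'}(W-\int u^{I,I'})$, where $x\in I$ and $y\in I'$. It vanishes unless $|y-x-vT|\le L$. Together with Lemma 4.2, this gives

$$\sum_x\mathbb E\big(e^{-\lambda T}Z^k_{0,T}(y,x)\big)^s\le CL/T+e^{-\log^4T}=o(1).\tag{4.5}$$

For $t\le T$, (4.1) with $h=s$ gives $\sum_n\mathbb E(e^{-\lambda t}Z_t(n))^s\le e^{C\log^3T}$. Also $s(\varepsilon+\alpha)T\le s\nu T=o(1)$.

Raise (2.5) to the power $s$ and use subadditivity, (2.6) and (4.5). The kernel $Z^k$ is independent of the state at the start of its block. So $y_n=\mathbb EY(nT)^s$ satisfies

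$$y_{n+1}\le\tfrac12y_n+\alpha^se^{C\log^3T},\qquad\sup_{t\le T}\mathbb EY(nT+t)^s\le e^{C\log^3T}(y_n+\alpha^s).$$

Since $|\log\alpha|\ge\nu^{-1/2}$, we have $\alpha^s\le e^{-c\log^4T}$. As $X\le Y^s$, it follows that $m\le T^{-2}$. With (4.4), this gives $J\le C\nu^{5/2}|\log\nu|^{21}$. The formula for $\rho_c$ follows from Lemma 4.1. ∎

## 5 Conclusion and future outlook

In the settings treated here, the mitigation threshold suggested by Na et al. (2025) exists, and volatility determines the exponent of the optimal cost below it. The exponent is $2$ for $\sigma<\sigma_2$, it is $q/(q-1)>2$ in weak disorder above $\sigma_2$, and it is $5/2$ on the chain. In the last two cases, adaptive protection is cheaper than cancelling the shortfall uniformly, by a power of $\varepsilon$.

We have not determined the exponent at $\sigma=\sigma_2$, or in strong disorder on other networks such as $\mathbb Z^2$. Heterogeneous sites and controlled links are also not covered. Finally, our policy on the chain uses the recent history of many sites. It would be useful to know whether a simple state feedback achieves the same exponent.

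## Appendix A: Lower tails and the density $H$

The first lemma uses Ehrhard's inequality in the manner of Paouris and Valettas (2018).

**Lemma A.1.** Let $F$ be an increasing affine function of the logarithm of a partition function, possibly restricted to a set of paths. Suppose that $\mathbb P(F\le a)\le t_1<t_2\le\mathbb P(F\le b)$, with $t_1,t_2\in(0,1)$. Then $\mathbb P(F\le-x)\le Ce^{-cx^2}$ for $x\ge0$, with constants depending only on $a,b,t_1,t_2$.

**Proof.** Condition the partition function on finitely many Gaussian coordinates. Its logarithm is convex in these coordinates, and converges almost surely as their number grows. Let $\Phi$ be the normal distribution function. By Ehrhard (1983), $x\mapsto\Phi^{-1}(\mathbb P(G\le x))$ is concave for every convex function $G$ of a Gaussian vector. This property passes to the limit $F$. Hence $\Phi^{-1}(\mathbb P(F\le x))$ has slope at least $(\Phi^{-1}(t_2)-\Phi^{-1}(t_1))/(b-a)$ to the left of $a$. ∎

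If $\mathbb EM_T^{p_1}\le K$ with $p_1>1$, Hölder's inequality gives $\mathbb P(M_t>1/2)\ge c$ for $t\le T$. Markov's inequality gives $\mathbb P(M_t>2/c)\le c/2$. Hence

$$\mathbb P(M_t\le e^{-x})\le Ce^{-cx^2},\qquad t\le T.\tag{A.1}$$

**Lemma A.2.** In Proposition 3.1, $\mathbb EH_o(u)=1$ and $\|H_l(u)\|_p\le C(p,p_1,K)$.

**Proof.** The first claim follows by mass transport. Write $H_l=M_{0,u}(l)\sum_{n\ge0}G_n$. Here $G_0$ collects the terms with $M_{0,T}(i)\ge1$, and $G_n$ collects those with $e^{-n}\le M_{0,T}(i)<e^{1-n}$.

We have $G_n\le e^n\sum_iZ_{u,T}(i,o)$, and this sum is independent of $M_{0,u}(l)$. Thus

$$\|G_nM_{0,u}(l)\|_{p_1}\le e^nK^{2/p_1}.$$

By mass transport, $\mathbb E[G_nM_{0,u}(o)]$ is the probability that $M_{0,T}(o)$ lies in the $n$th class. By (A.1), it is at most $Ce^{-cn^2}$. Hölder's inequality and (A.1) then give

$$\|G_nM_{0,u}(l)\|_{1/3}\le\mathbb E[G_nM_{0,u}(o)]\;\mathbb E[M_{0,u}(l)]\;\mathbb E[M_{0,u}(o)^{-1}]\le Ce^{-cn^2}.$$

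Interpolation between the exponents $1/3$ and $p_1$ yields $\|G_nM_{0,u}(l)\|_p\le Ce^{n-cn^2}$, which is summable. ∎

## Appendix B: Proof of Proposition 3.2

For discrete-time lattice polymers, results of this kind are due to Junk (2022, 2025) and Junk and Lacoin (2025). We adapt their stopping-time ideas, together with the Green function method of Carmona and Hu (2006).

**(i)** Let $\tau$ be the time at which $M$ hits $A>1$. Optional stopping gives $A\mathbb P(\tau<\infty)=1-\mathbb E[M_\infty;\tau=\infty]$, which is less than one for large $A$. Choose $p>1$ with $A^p\mathbb P(\tau<\infty)<1$.

Given the past at $\tau\le t$, the ratio $M_t/M_\tau$ is a convex combination of copies of $M_{t-\tau}$. Therefore

$$\mathbb EM_t^p\le A^p+A^p\mathbb P(\tau<\infty)\,\mathbb EM_t^p,$$

and $q>1$. Now (A.1) gives $\lambda=0$.

**(ii)** Put $g(t)=\sum_iP_t(i,o)^2$. Itô's isometry gives $a_2=g+\sigma^2g*a_2$ and $\mathbb EM_t^2=1+\sigma^2\int_0^ta_2$. So $M$ is bounded in $L^2$ for $\sigma<\sigma_2$.

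For $\sigma<\sigma'$, the variable $M_t(\sigma)$ is the image of $M_t(\sigma')$ under the Ornstein–Uhlenbeck operator with correlation $\sigma/\sigma'$. Gaussian hypercontractivity gives

$$\|M_t(\sigma)\|_{1+(p-1)\sigma'^2/\sigma^2}\le\|M_t(\sigma')\|_p.\tag{B.1}$$

Taking $p=2$ and $\sigma'<\sigma_2$ proves (ii).

**(iii)** Write $z_i=Z_{0,t}(i,o)$, $z^*=\max_iz_i$ and $\|z\|^2=\sum_iz_i^2$. Variation of constants gives $\sum_i\mathbb E\sup_{t\le T}z_i<\infty$, so $z$ is continuous in $\ell^1$.

Choose $t_0$ such that $c_0=\sigma^2\int_0^{t_0}g-1>0$. Put $\mathsf K=\int_0^{t_0}P_u^*P_u\,du$ and $Q=\sum_iz_i(\mathsf Kz)_i$. The matrix $\mathsf K$ is nonnegative and symmetric, with row sums $t_0$. The drift of $Q$ is

$$\|P_{t_0}z\|^2+c_0\|z\|^2\ge c_0\|z\|^2\ge c_0Q/t_0.$$

Hence $a_2(T)>1$ for some $T$. By Fatou's lemma, $a_p(T)>1$ for some $p<2$. Since $a_p$ is supermultiplicative and $\mathbb EM_t^p\ge a_p(t)$, we get $q<2$. The monotonicity statement now follows from (B.1).

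It remains to show that if $a_p$ is bounded for some $p\in(1,2)$, then $M$ is bounded in $L^b$ for $1<b<p$.

*Step 1: the largest coordinate.* Let $\zeta$ be the probability that $z^*$ reaches $A>1$ by time $T$. Restart $n$ times, each time keeping only a maximal coordinate. This shows that $z^*$ reaches $A^n$ by time $nT$ with probability at least $\zeta^n$. Keeping that coordinate for one more unit of time gives

$$\int_0^{nT+1}a_p\,dt\ge e^{-p\kappa}(\zeta A^p)^n.$$

Boundedness of $a_p$ forces $\zeta\le A^{-p}$. Thus $\bar z=\sup_tz^*$ belongs to $L^b$.

*Step 2: Itô's formula.* Put $\mathcal I=M^{b-2}\|z\|^2$. Then $\mathbb EM_t^b=1+c_1\mathbb E\int_0^t\mathcal I$, where $c_1=b(b-1)\sigma^2/2$.

In the drift of $M^{b-2}Q$, the term with the second derivative in $M$ is nonnegative. The cross term is $2(b-2)\sigma^2M^{b-3}\sum_i(\mathsf Kz)_iz_i^2$. So the drift is at least

$$\mathcal I\,\big(c_0-2\sigma^2t_0\,z^*/M\big).$$

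For any $\theta>0$, we also have $M^{b-2}Q\le t_0M^{b-1}z^*\le t_0\theta M^b+C_\theta\bar z^b$. For small $\theta$, it follows that

$$\frac{c_0}{2c_1}(\mathbb EM_t^b-1)\le t_0\theta\,\mathbb EM_t^b+C_\theta\mathbb E\bar z^b+C\,\mathbb E\int_0^\infty\mathcal I\,1_{\{z^*\ge\theta M\}}\,du.\tag{B.2}$$

Fix $\theta$ small enough to absorb the first term on the right.

*Step 3: the last integral.* For $n\in\mathbb Z$, let $\tau_n$ be the first time at which $z^*\ge\theta M$ and $M\in[2^n,2^{n+1}]$. Consider the convex function that vanishes beyond $2^{n+1}$ and has second derivative $1_{[2^n,2^{n+1}]}$. On $[0,\infty)$ it takes values in $[0,\frac32 4^n]$. Applying Itô's formula to this function of $M$ gives

$$\mathbb E\int_{\tau_n}^\infty\sigma^2\|z\|^21_{\{2^n\le M\le2^{n+1}\}}\,du\le3\cdot4^n\,\mathbb P(\tau_n<\infty).$$

The last expectation in (B.2) is therefore at most $C\sum_n2^{nb}\mathbb P(\bar z\ge\theta2^n)\le C\mathbb E\bar z^b<\infty$. ∎

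## Appendix C: Proofs of Lemmas 4.1–4.3

For independent two-sided Brownian motions $B_j$, the partition function of O'Connell and Yor (2001) is

$$\mathcal Z_N(\tau)=\int_{0=t_0<t_1<\dots<t_N=\tau}\exp\sum_{j=1}^N\big(B_j(t_j)-B_j(t_{j-1})\big)\,dt_1\cdots dt_{N-1}.$$

Brownian scaling identifies $Z_t(n)$ in law with $e^{-(\kappa+\sigma^2/2)t}(\kappa/\sigma^2)^n\mathcal Z_{n+1}(\sigma^2t)$. We use two results from Landon and Sosoe (2024), numbered as in the arXiv version.

*Tail bounds (their Theorem 1.1).* Let $\tau/N$ lie in a compact subset of $(0,\infty)$, and put $\zeta=N^{-1/3}\big(\log\mathcal Z_N(\tau)-\min_{\theta>0}(\theta\tau-N\psi(\theta))\big)$. For $0<x<cN^{2/3}/\log^2N$,

$$ce^{-Cx^{3/2}}\le\mathbb P(\zeta>x)\le Ce^{-cx^{3/2}},\qquad ce^{-Cx^3}\le\mathbb P(\zeta<-x)\le Ce^{-cx^3}.$$

*The Rains–Emrah–Janjigian–Seppäläinen identity (their Proposition 2.5).* Let $\theta,s>0$. Define $\widehat{\mathcal Z}$ by also integrating over $t_0\in(-\infty,t_1)$, with the extra weight $\exp(B_0(t_0)-(\theta+s)(t_0)_-+\theta(t_0)_+)$. Then

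$$\mathbb E\widehat{\mathcal Z}^s=\exp\int_\theta^{\theta+s}(\tau u-N\psi(u))\,du.$$

**Proof of Lemma 4.1.** We first prove the estimates with $\lambda_*=\sigma^2\theta_0-\kappa-\sigma^2/2$ in place of $\lambda$. The tail bounds centre $\log Z_t(n)$ at $t(\lambda_*+g(n/t))+O(1)$, where

$$g(y)=\min_\theta\{\sigma^2(\theta-\theta_0)-y(\psi(\theta)-\psi(\theta_0))\}.$$

This function is smooth and nonpositive, and $g(v)=0$. Thus $g(y)\ge-C(y-v)^2$ near $v$, and (i) and (ii) follow.

Restricting to $-1<t_0<0<t_1$ gives $\widehat{\mathcal Z}\ge\Xi\,\mathcal Z_N(\tau)$, where $\Xi=\int_{-1}^0e^{B_0(u)-B_1(u)+(\theta+s)u}\,du$ is independent of $\mathcal Z_N(\tau)$. By Jensen's inequality, $\mathbb E\Xi^s\ge e^{-s(\theta+s)/2}$. Hence, for $\theta$ near $\theta_0$ and small $s$,

$$\mathbb E(e^{-\lambda_*t}Z_t(n))^s\le C\exp\int_\theta^{\theta+s}\big[\sigma^2t(u-\theta_0)-n(\psi(u)-\psi(\theta_0))\big]du.$$

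The integrand is at most $Ct(u-\theta_0)^2-(n-vt)(\psi(u)-\psi(\theta_0))$. Choose $\theta=\theta_0+h$ if $n\ge vt$, and $\theta=\theta_0-h-s$ otherwise. This proves (4.1).

Summing (4.1) over $n$ with $h=s$ gives $\lambda\le\lambda_*+Cs^2$, so $\lambda\le\lambda_*$. Conversely, $M_t\ge Z_t(\lfloor vt\rfloor)$ and $\operatorname{Var}(\log M_t)\le\sigma^2t$. With (i), these give $\lambda\ge\lambda_*$. ∎

**Proof of Lemma 4.2.** Paths are monotone. An unconfined path therefore deviates by at least $L/2$ at one of the times $1,\dots,\lfloor T\rfloor,T$. Split the path at that time. Subadditivity of $y^s$, independence, and (4.1) for both pieces bound the sum by

$$CT(sh)^{-2}\exp\big(s(CTh^2-chL/2)\big).$$

Take $h=c'L/T$ with $c'$ small. Then $s\le h\le h_0$ for large $T$, and the bound is at most $T^Ce^{-c\log^5T}$. ∎

**Proof of Lemma 4.3.** Extend the noise to negative times. Let $(x^*,y^*)$ maximize $Z_{0,T}(y,x)$ over $I\times I'$. For $a\le1$, put $x_-=x_0-\lfloor vaT\rfloor$ and $y_+=y_0+\lfloor vaT\rfloor$. Then

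$$Z_{-aT,T+aT}(y_+,x_-)\ge Z_{T,T+aT}(y_+,y^*)\;Z_{0,T}(y^*,x^*)\;Z_{-aT,0}(x^*,x_-).$$

By Lemma 4.1(ii), the left side is at most $e^{\lambda(1+2a)T-4T^{1/3}}$ with probability at least $c_1$, where $c_1$ does not depend on $a$.

The pair $(x^*,y^*)$ is independent of the noise outside $[0,T]$. By Lemma 4.1(i), we can choose $a$ so that each outer factor is at least $e^{\lambda aT-T^{1/3}}$, except with probability $c_1/4$. Hence $Z_{0,T}(y^*,x^*)\le e^{\lambda T-2T^{1/3}}$ with probability at least $c_1/2$. On this event, $R_{I,I'}\le1+\ell^2e^{-T^{1/3}}\le2$. ∎

## Appendix D: Proof of Lemma 4.4

We use the entropy-minimizing drift of Föllmer (1985); see also Lehec (2013). The functional $R=R_{I,I'}$ involves finitely many Brownian motions. Let $\mathbb Q$ have density $R^{-s}/b$, where $b=\mathbb ER^{-s}\ge c_0/2$.

Let $R_{t,j}$ be the part of $R-1$ carried by paths that occupy $j$ at time $t$. The Malliavin derivative of $R$ at $(t,j)$ is $\sigma R_{t,j}$. Put

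$$U_j(t,W)=s\sigma\,\frac{\mathbb E[R^{-s-1}R_{t,j}\mid\mathcal F_t^W]}{\mathbb E[R^{-s}\mid\mathcal F^W_t]}\in[0,s\sigma].$$

This has the required support. By the Clark–Ocone formula and Girsanov's theorem, $W+\int U(t,W)\,dt$ is a $\mathbb Q$-Brownian motion.

Changing the past by $\Delta$ in the supremum norm multiplies each path weight by a factor in $[e^{-C_T\Delta},e^{C_T\Delta}]$. The same holds for $U_j$, with a larger constant. Since $U$ is bounded, it is Lipschitz in the past.

Consequently, $dB=dW-U(t,B)\,dt$ has a unique strong solution, and its law is $\mathbb Q$. With $u=U(\cdot,B)$,

$$\mathbb ER(B)^s=\frac1b,\qquad\frac12\,\mathbb E\sum_j\int_0^Tu_j^2\,dt=\mathbb E_{\mathbb Q}\log\frac{R^{-s}}b\le\log\frac1b.$$

Both quantities are bounded uniformly in $T$. ∎
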